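\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{A Short Proof of the Error Bound for\\ Temporal Point Process Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporal point process graphical model describes how events at the nodes of a network excite or inhibit later events. Lyu, Wang and Lin (2021) estimated this model with an $\ell_1$-penalized convex loss and stated an error bound of order $\sqrt{s\log(p\vee T)/T}$. In this paper, we give a short proof of that bound. Restricted strong convexity comes from a Chernoff bound for finitely many bounded functions, so the Gram matrix is never shown to concentrate. The proof makes explicit how long the process must be observed, and this requirement follows, up to constants, from the conditions used in the original proof. A counterexample shows that it cannot be omitted if the constants are to be independent of the dimension.

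\medskip
keywords: graphical models; nonlinear Hawkes processes; Lasso; small-ball method
\end{abstract}

\section{Introduction}

Recovering a network from the event times at its nodes is a common task in neuroscience, finance and the study of social media. \citet{lyu} modeled such data by a $p$-variate nonlinear Hawkes process with a sparse transfer matrix, observed on $[0,T]$. Their main result, Theorem 1, bounds the error of an $\ell_1$-penalized estimator. Most of its proof is spent on restricted strong convexity, because the covariates are unbounded and dependent, and the loss has curvature only where the link function is not saturated.

In this article, we prove the same bounds, with the same penalty level and the same probability, from two textbook facts about point processes. One qualification is needed. The printed theorem places no condition on $T$, although its proof takes $T$ large. Read with no such condition and with constants independent of $p$, it is false (Proposition \ref{prop:counter}). We therefore prove it under the original assumptions for all $T$ above an explicit threshold. Section \ref{sec:examples} shows that this covers the regime of the original proof.

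Many works bound the error of sparse estimators for Hawkes processes, usually by showing that an empirical Gram matrix is close to its mean. \citet{hansen} did this for linear processes through the cluster representation. For nonlinear processes, \citet{chen} and \citet{cai} combined a coupling with the Bernstein inequality of \citet{mpr} for weakly dependent sequences, and \citet{davis} used coupling and blocking in fixed dimension. In discrete time, \citet{mark} worked instead with moments conditional on the past.

Our tools come from the literature on lower bounds for random quadratic forms. The closest argument is that of \citet{lecue}, who, following \citet{oliveira}, used Maurey's sampling method to extend a lower bound from sparse vectors to a cone. We apply the method to a clipped, non-quadratic function. Deriving a lower tail bound for dependent data from a conditional lower bound is the idea of \citet{simchowitz}, and \citet{ziemann} showed that mixing can affect the required sample size without affecting the rate. The deterministic step is the cone argument of \citet{bickel} and \citet{negahban}, in the gradient form of \citet{huang}. The coupling is that of \citet{bm} and \citet{chen}.

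Our proof is simpler than that of \citet{lyu} in three respects. First, it does not use the inequality of \citet{chen}, or the theory of weak dependence behind it. Second, a union bound over one finite set replaces the supremum bound and the peeling step. Finally, monotonicity of the gradient replaces the Taylor expansion, the auxiliary truncation functions and the localization of the estimator.

Section \ref{sec:model} recalls the model. Section \ref{sec:estimation} states the theorem and discusses the threshold, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

We write $[p]=\{1,\ldots,p\}$. Vectors in $\mathbb{R}^{p+1}$ are indexed by $0,\ldots,p$, with standard basis $e_0,\ldots,e_p$, and $v_S$ is $v$ with the entries outside $S$ set to zero. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row, which dominates the largest entry. For a function of time, $\|f\|_T^2=T^{-1}\int_0^Tf(t)^2\,dt$. The positive constants $c$ and $C$ may change between occurrences and never depend on $p$, $s$, $T$ or $\tau$.

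\section{The Temporal Point Process Graphical Model}
\label{sec:model}

Let $(N_1,\ldots,N_p)$ be a stationary simple point process with history $\mathcal{H}_t$. Given known kernels $\kappa_{j,k}$, put
\[
x_{j,k}(t)=\int_{(-\infty,t)}\kappa_{j,k}(t-t')\,dN_k(t'),\qquad
z_j(t)=\big(1,x_{j,1}(t),\ldots,x_{j,p}(t)\big).
\]
The intensity of $N_j$ is
\[
\lambda_j(t)=h_j\big(\eta_j(t)\big),\qquad \eta_j(t)=\langle\theta_j^*,z_j(t)\rangle,
\]
where $h_j\ge0$ is a known link function and $\theta_j^*=(\mu_j^*,\beta_j^*)$ is the $j$th row of the unknown matrix $(\mu^*,B^*)$. The nonzero entries of $B^*$ are the edges of the graph, and $s=1+\max_j\|\beta_j^*\|_0$.

The intensities will be bounded by a constant $h_{\max}$. We use the following two facts.

\emph{Thinning} \citep{bm}. Let $\Pi_1,\ldots,\Pi_p$ be independent Poisson processes of rate $h_{\max}$, whose points carry independent marks uniform on $[0,h_{\max}]$. Given the history up to any time, the future of the process can be generated by keeping a point $t$ of $\Pi_j$ as an event of $N_j$ exactly when its mark is at most $\lambda_j(t)$.

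\emph{The exponential supermartingale} \citep[Chapter VI]{bremaud}. For every bounded predictable process $g$,
\begin{equation}
\label{eq:exp}
\E\exp\Big\{\int_0^Tg\,dN_j-\int_0^T(e^{g}-1)\lambda_j\,dt\Big\}\le1 .
\end{equation}

\section{Estimation}
\label{sec:estimation}

\subsection{The Estimator}

Let $H_j$ be a primitive of $h_j$ and let $W_j$ be a weight process. The estimator $(\hat\mu,\hat B)$ of \citet{lyu} can be computed row by row:
\begin{equation}
\label{eq:est}
\hat\theta_j\in\mathop{\arg\min}_{\theta\in\mathbb{R}^{p+1}}\big\{L_j(\theta)+\lambda_T\|\theta\|_1\big\},\qquad
L_j(\theta)=\frac1T\int_0^TW_j\big\{H_j(\langle\theta,z_j\rangle)\,dt-\langle\theta,z_j\rangle\,dN_j\big\}.
\end{equation}
We follow three conventions on which their proof relies. The links are nondecreasing, which is what makes the loss convex. The weights are predictable. The intercept appears in the $dN_j$ term; it is missing from their displayed continuous-time loss, but present in their discretized loss and in the gradient they use.

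\subsection{Theoretical Guarantees}

The two assumptions are those of \citet{lyu}.

\begin{assumption}
\label{a1}
Each $h_j$ is continuously differentiable and less than $h_{\max}$. Each $\kappa_{j,k}$ is supported on $[0,b]$, where it satisfies $|\kappa_{j,k}|\le\kappa_{\max}$ and $|\kappa_{j,k}'|\le\kappa_{\max}$.
\end{assumption}

\begin{assumption}
\label{a2}
There are positive constants such that the following hold for all $j\in[p]$.

(1) $\E\eta_j(t)<\sigma_0$.

(2) The covariance matrix of $(x_{j,k}(t))_{k\in[p]}$ has its eigenvalues in $[\Sigma_{\min},\Sigma_{\max}]$, and whenever $\|v\|_2=1$,
\begin{equation}
\label{eq:nondeg}
\E\big[\langle v,z_j(t)\rangle^2\,\I(|\eta_j(t)|\le R)\,\I(|\langle v,z_j(t)\rangle|\le R)\big]>\sigma_1 .
\end{equation}

(3) $h_j'\ge\sigma_2$ on $(-2R,2R)$.

(4) $\sigma_3<W_j(t)<\sigma_4$ almost surely.
\end{assumption}

To say how large $T$ must be, we measure how long the process remembers its past. Put $\delta=\sigma_1/(8R^2)$. By \eqref{eq:nondeg}, $\delta<1/8$.

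\begin{definition}
\label{def:mix}
A number $\ell\ge b$ is a mixing time if $\E[Y\mid\mathcal{H}_{t-\ell}]\ge\E Y-\delta$ almost surely, for every $t$ and every $[0,1]$-valued function $Y$ of the events in $[t-b,t)$.
\end{definition}

A finite mixing time always exists under Assumption \ref{a1}; see Proposition \ref{prop:mix}. We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{a1} and \ref{a2}, there are $c_0,c_1,c_2,c_3>0$, depending only on the constants in these assumptions, with the following property. Let $\ell$ be a mixing time, $\tau\ge1$, $T\ge3$, $u=\tau\log(p\vee T)$ and $\lambda_T=c_1\sqrt{u/T}$. If
\begin{equation}
\label{eq:T}
T\ge\max\{u^3,\ c_0\,\ell su\},
\end{equation}
then with probability at least $1-c_3(p\vee T)^{-\tau}$ the problem \eqref{eq:est} has a solution, and every solution satisfies
\[
p^{-1/2}\|(\hat\mu,\hat B)-(\mu^*,B^*)\|_F\le c_2\sqrt s\,\lambda_T,\qquad
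\|(\hat\mu,\hat B)-(\mu^*,B^*)\|_\infty\le c_2\,s\lambda_T .
\]
\end{theorem}

The mixing time enters neither the penalty nor the error bounds. The proof does not use Assumption \ref{a2}(1), the eigenvalue bounds or the bound on $\kappa_{j,k}'$.

\subsection{Examples}
\label{sec:examples}

We first evaluate the threshold \eqref{eq:T} in two cases.

\begin{proposition}
\label{prop:mix}
Under Assumption \ref{a1}, $\ell=(i+1)b$ is a mixing time for a positive integer $i$ in either of the following cases.

(1) $i\ge e^{pbh_{\max}}\log(1/\delta)$.

(2) $pbh_{\max}\rho^i\le\delta$, where $\rho<1$ satisfies
\begin{equation}
\label{eq:stable}
\max_{j\in[p]}\ \|h_j'\|_\infty\sum_{k=1}^p|\beta_{j,k}^*|\int_0^b|\kappa_{j,k}(t)|\,dt\le\rho .
\end{equation}
\end{proposition}

By part (1), for given $p$ and $\tau$, condition \eqref{eq:T} fails only on a bounded set of values of $T$. It can therefore be deleted if $c_3$ is allowed to depend on $p$ and $\tau$.

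Part (2) covers the high-dimensional regime of \citet{lyu}. Their proof uses three conditions that are absent from their statement. The proof of their Theorem 4 needs $T\ge Cs^2\tau^4\log(p\vee T)$, and so $T\ge Cs^2u$. The proof of their Lemma 1 drops the linear term of Bernstein's inequality, which needs $T\ge cu^3$. Their Theorem 5 is taken from the proof of Theorem 3 of \citet{chen}, whose Assumption 3 is \eqref{eq:stable} with a fixed $\rho$. Under that assumption part (2) gives $\ell\le C\log(2p)\le Cu$, and hence
\[
\ell su\le Csu^2\le C(s^2u+u^3).
\]
Up to constants, these three conditions thus imply \eqref{eq:T}. Condition \eqref{eq:T} is also linear in $s$, where theirs is quadratic.

The next example shows that Assumptions \ref{a1} and \ref{a2} cannot replace the mixing time in the threshold.

\begin{proposition}
\label{prop:counter}
There are $c,\tau_0>0$ with the following property. For every large $n$ and every multiple $p$ of $n$, there is a model with $p$ nodes, $s=2$ and $W_j\equiv1$ that satisfies Assumptions \ref{a1} and \ref{a2} with constants independent of $n$ and $p$. For $T=2^n$, with probability at least $1-(1-T^{-\tau_0})^{p/n}$, every solution of \eqref{eq:est} with any $\lambda_T>0$ has an entry with error at least $c$.
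\end{proposition}

Taking $p=n$ and $\tau>\tau_0$ shows that, under Assumptions \ref{a1} and \ref{a2} alone, the threshold must be exponential in $p$, as it is in Proposition \ref{prop:mix}(1). Taking $p=n\lceil T^{\tau_0+1}\rceil$ makes the estimator fail with probability tending to one, although $s=2$ and $p$ is polynomial in $T$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have derived the error bound of \citet{lyu} from a lower bound for time averages of bounded functions, and identified a sufficient length of observation. Two questions remain. We have not treated the discretized estimator of their Theorem 2. Also, the intensities in Proposition \ref{prop:counter} can be very close to zero, and it would be useful to know when a positive lower bound on the links can replace \eqref{eq:stable}.

\appendix
\section{Appendix}

The proof of Theorem \ref{thm:main} has three steps. Theorem \ref{thm:rsc} supplies restricted strong convexity, Theorem \ref{thm:det} turns it into an error bound, and Lemma \ref{lem:noise} controls the covariates and the noise. All three are stated under the hypotheses of Theorem \ref{thm:main}. Put $a=\sqrt{\sigma_1}/16$ and
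\[
f_{j,v}(t)=\I(|\eta_j(t)|\le R)\,\min\{|\langle v,z_j(t)\rangle|,R\},\qquad
\mathcal{C}=\{v:\|v\|_2=1,\ \|v\|_1\le4\sqrt s\}.
\]

\begin{theorem}
\label{thm:rsc}
Let $K\ge1$, and let $c_0$ be large enough in terms of $K$, $R$ and $\sigma_1$. With probability at least $1-e^{-u}$, the bound $\max_{j,k}\|z_{j,k}\|_T\le K$ implies
\begin{equation}
\label{eq:rsc}
\|f_{j,v}\|_T\ge a\qquad\text{for all } j\in[p] \text{ and } v\in\mathcal{C}.
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:det}
Let $\gamma=3/(2\sigma_2\sigma_3a^2)$. Suppose that \eqref{eq:rsc} holds, that $\|\nabla L_j(\theta_j^*)\|_\infty\le\lambda_T/2$ and that $\gamma\sqrt s\,\lambda_T<1$. Then a solution $\hat\theta_j$ exists, and every solution satisfies
\[
\|\hat\theta_j-\theta_j^*\|_2\le\gamma\sqrt s\,\lambda_T,\qquad
\|\hat\theta_j-\theta_j^*\|_1\le4\gamma s\lambda_T .
\]
\end{theorem}

\begin{lemma}
\label{lem:noise}
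There are constants $K\ge1$ and $c_1$, not depending on $c_0$, such that with probability at least $1-Ce^{-u}$,
\[
\max_{j,k}\|z_{j,k}\|_T\le K,\qquad \max_j\|\nabla L_j(\theta_j^*)\|_\infty\le\lambda_T/2 .
\]
\end{lemma}

These statements imply Theorem \ref{thm:main}. Take $K$ and $c_1$ from Lemma \ref{lem:noise}. By \eqref{eq:T} and $\ell\ge b$, we have $\gamma\sqrt s\,\lambda_T\le\gamma c_1/\sqrt{c_0b}<1$ when $c_0$ is large. So Theorem \ref{thm:det} applies to all rows at once with probability at least $1-(C+1)e^{-u}$, and $e^{-u}=(p\vee T)^{-\tau}$. Both bounds follow with $c_2=4\gamma$.

\subsection{Proof of Theorem \ref{thm:rsc}}

We drop the index $j$ and first treat one fixed vector $w$ with $\|w\|_2\ge1/2$. Let $Y(t)=f_w(t)^2/R^2$, a $[0,1]$-valued function of the events in $[t-b,t)$. Since $f_w\ge\frac12f_{w/\|w\|_2}$, condition \eqref{eq:nondeg} gives $\E Y(t)\ge2\delta$, and so $\E[Y(t)\mid\mathcal{H}_{t-\ell}]\ge\delta$. As $e^{-y}\le1-y/2$ on $[0,1]$,
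\[
\E[e^{-Y(t)}\mid\mathcal{H}_{t-\ell}]\le e^{-\delta/2}.
\]
Let $n=\lfloor T/\ell\rfloor-1$, which is at least $T/(2\ell)$ when $c_0\ge4$. Jensen's inequality and successive conditioning give
\[
\E\exp\Big\{-\frac1\ell\int_\ell^TY(t)\,dt\Big\}
\le\frac1\ell\int_0^\ell\E\prod_{i=1}^ne^{-Y(t+i\ell)}\,dt
\le e^{-\delta T/(4\ell)} .
\]
Since $(2a)^2=R^2\delta/8$, Markov's inequality yields
\begin{equation}
\label{eq:point}
\Pb(\|f_w\|_T\le2a)\le e^{-\delta T/(8\ell)} .
\end{equation}

Now let $m=\lceil16s(1+K^2)/a^2\rceil$, and let $\mathcal{G}$ be the set of averages of $m$ vectors chosen, with repetition, from $\{0,\pm4\sqrt s\,e_0,\ldots,\pm4\sqrt s\,e_p\}$. Then $|\mathcal{G}|\le(2p+3)^m\le e^{3mu}$. By \eqref{eq:point} and \eqref{eq:T}, we have $\|f_w\|_T>2a$ for all nodes and all $w\in\mathcal{G}$ with $\|w\|_2\ge1/2$, except with probability at most
\[
\exp(u+3mu-\delta c_0su/8)\le e^{-u}.
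\]
The last inequality holds for large $c_0$ because $m\le Cs$.

Fix a sample path outside this exceptional event with $\max_k\|z_k\|_T\le K$, and let $v\in\mathcal{C}$. Draw a random vector equal to $4\sqrt s\,\mathrm{sign}(v_k)e_k$ with probability $|v_k|/(4\sqrt s)$, and to $0$ with the remaining probability. Its mean is $v$. The average $w\in\mathcal{G}$ of $m$ independent draws therefore satisfies
\[
\E_w\big\{\|w-v\|_2^2+\|\langle w-v,z\rangle\|_T^2\big\}\le\frac{16s(1+K^2)}{m}\le a^2 .
\]
Choose $w\in\mathcal{G}$ for which both norms are at most $a$. Applying \eqref{eq:nondeg} to $e_0$ shows that $\sigma_1<1$, so $\|w\|_2\ge1-a\ge1/2$. Since $|f_v-f_w|\le|\langle w-v,z\rangle|$, we conclude that $\|f_v\|_T\ge\|f_w\|_T-a\ge a$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:det}}

We again drop $j$. By convexity, the objective is at least $L(\theta^*)-\frac12\lambda_T\|\theta-\theta^*\|_1+\lambda_T\|\theta\|_1$. This tends to infinity with $\|\theta\|_1$, so a minimizer exists. For any minimizer $\hat\theta$, let $\Delta=\hat\theta-\theta^*$ and $r=\|\Delta\|_2$, and assume $r>0$. Let $S$ be the support of $\theta^*$, so that $|S|\le s$.

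The first-order condition gives
\[
\langle\nabla L(\hat\theta),\Delta\rangle\le\lambda_T(\|\theta^*\|_1-\|\hat\theta\|_1)\le\lambda_T(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).
\]
Subtract $\langle\nabla L(\theta^*),\Delta\rangle$ and write $y(t)=\langle\Delta,z(t)\rangle$ to obtain
\begin{equation}
\label{eq:basic}
\frac1T\int_0^TW\{h(\eta+y)-h(\eta)\}\,y\,dt\le\frac{\lambda_T}{2}\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).
\end{equation}
The left side is nonnegative, so $\|\Delta\|_1\le4\|\Delta_S\|_1\le4\sqrt s\,r$. Thus $v=\Delta/r$ belongs to $\mathcal{C}$.

By monotonicity of $h$ and Assumption \ref{a2}(3),
\[
\{h(\eta+y)-h(\eta)\}\,y\ge\sigma_2\,\I(|\eta|\le R)\,|y|\min\{|y|,R\}\ge\sigma_2\,r\min\{r,1\}f_v^2 .
\]
Inserting this and \eqref{eq:rsc} into \eqref{eq:basic} gives $\sigma_2\sigma_3a^2\,r\min\{r,1\}\le\frac32\lambda_T\sqrt s\,r$, that is, $\min\{r,1\}\le\gamma\sqrt s\,\lambda_T$. The right side is less than $1$, so it bounds $r$. The $\ell_1$ bound follows from $\|\Delta\|_1\le4\sqrt s\,r$. \hfill$\Box$

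\subsection{Proof of Lemma \ref{lem:noise}}

Generate the process by thinning from time $-b$. Cover $[-b,T]$ by $n\le T/b+2$ intervals $[ib,(i+1)b)$, and let $\xi_{k,i}$ count the points of $\Pi_k$ in the $i$th interval. These counts are independent copies of a Poisson variable $\xi$ with mean $bh_{\max}$, and
\[
|x_{j,k}(t)|\le\kappa_{\max}(\xi_{k,i-1}+\xi_{k,i})\qquad\text{for } t\in[ib,(i+1)b),\ i\ge0.
\]
All counts are at most $3u$, except with probability at most $pn\,e^{-3u}\E e^{\xi}\le Ce^{-u}$. Since $e^y\le1+2y$ on $[0,1]$,
\[
\E\exp\Big\{\sum_i\frac{\min\{\xi_{k,i},3u\}^2}{9u^2}\Big\}\le\exp\Big\{\frac{2n\E\xi^2}{9u^2}\Big\}.
\]
So, outside a further event of probability at most $pe^{-2u}$, we have $\sum_i\xi_{k,i}^2\le2n\E\xi^2+18u^3\le CT$ for all $k$. Hence, for a constant $K\ge1$, the event
\[
\mathcal{E}=\Big\{\sup_{0\le t\le T}|z_{j,k}(t)|\le Ku\ \text{ and }\ \|z_{j,k}\|_T\le K\ \text{ for all } j,k\Big\}
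\]
has probability at least $1-Ce^{-u}$.

For each $j$, $k$ and choice of sign, define the predictable process
\[
g=\pm\frac{\sqrt{u/T}}{\sigma_4K}\,W_jz_{j,k}\,\I(|z_{j,k}|\le Ku).
\]
Because $T\ge u^3$, we have $|g|\le1$, and so $e^g-1-g\le g^2$. By \eqref{eq:exp} and Markov's inequality, except with probability at most $e^{-3u}$,
\[
\int_0^Tg\,(dN_j-\lambda_j\,dt)\le\int_0^Tg^2\lambda_j\,dt+3u .
\]
On $\mathcal{E}$ the right side is at most $(h_{\max}+3)u$, and the left side equals $\mp\sqrt{uT}\,\partial_kL_j(\theta_j^*)/(\sigma_4K)$. A union bound over the $2p(p+1)\le4e^{2u}$ choices proves the lemma with $c_1=2\sigma_4K(h_{\max}+3)$. \hfill$\Box$

\medskip
\emph{Remark.} If the events before time $0$ are left out of the covariates in \eqref{eq:est}, the covariates change only on $[0,b]$ and obey the same Poisson bounds. The proof of \eqref{eq:point} uses only times $t\ge\ell\ge b$. When all counts are at most $3u$, each entry of the gradient changes by at most $Cu^2/T\le C\sqrt{u/T}$. Theorem \ref{thm:main} therefore holds for this version too, with larger constants.

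\subsection{Ancillary Results}

The proof of Theorem \ref{thm:main} is complete. It remains to prove the two propositions about the threshold.

\subsubsection*{Proof of Proposition \ref{prop:mix}}

Start two copies of the process at time $0$ from arbitrary histories, and let them thin the same Poisson processes. It suffices to show that they agree on $[\ell-b,\ell)$ with probability at least $1-\delta$. Averaging the second history over the stationary law then gives the inequality of Definition \ref{def:mix} for $t=\ell$, and stationarity gives it for all $t$.

(1) The copies agree forever after an interval of length $b$ that contains no Poisson point. The probability that none of the first $i$ consecutive intervals of this length is empty is $(1-e^{-pbh_{\max}})^i\le\delta$.

(2) Let $d_j(t)\le h_{\max}$ be the expected absolute difference of the two intensities at node $j$. It is also the mean rate of points of $\Pi_j$ kept by exactly one copy. For $t>b$,
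\[
d_j(t)\le\|h_j'\|_\infty\sum_k|\beta_{j,k}^*|\int_0^b|\kappa_{j,k}(t')|\,d_k(t-t')\,dt' .
\]
By \eqref{eq:stable} and induction, $d_j(t)\le h_{\max}\rho^i$ for $t>ib$. The expected number of discrepancies in $[\ell-b,\ell)$ is therefore at most $pbh_{\max}\rho^i\le\delta$. \hfill$\Box$

\subsubsection*{Proof of Proposition \ref{prop:counter}}

We build cycles of nodes that are nearly always active, but stay silent for a long time once all activity stops.

\emph{Step 1: the model.} Let $A$ be a large constant and $h_{\max}=A+1/A$. Choose a smooth kernel $\kappa_0$ supported in $[0,1]$ with $\int\kappa_0=0$ and $\int\kappa_0^2=1$. Choose a smooth kernel $\kappa_1$ with $\I_{[2,5]}\le\kappa_1\le\I_{[1,6]}$ and $\int\kappa_1=4$. Let $\phi<h_{\max}$ be continuously differentiable, with $\phi=0$ on $(-\infty,0]$, $\phi'>0$ on $(0,\infty)$ and $\phi(1)=A$. Define $y_n\in(0,1)$ by $\phi(y_n)=2^{-n}$.

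Arrange the nodes in disjoint cycles of length $n$, and write $j+1$ for the successor of $j$. Set $\kappa_{j,j+1}=\kappa_1$ and let all other kernels be $\kappa_0$. Put
\[
h_j(y)=\phi(4A+Ay/R),\qquad \mu_j^*=R(y_n-4A)/A,\qquad \beta_{j,j+1}^*=R/A,
\]
and let all other coefficients vanish. With $X_j=x_{j,j+1}$, the intensity is $\lambda_j=\phi(y_n+X_j)\ge2^{-n}$. The law of the process does not depend on $R$, which we choose last. The stationary process is obtained by thinning Poisson processes on the whole line, each cycle restarting after any interval of length $6$ in which it has no Poisson point. All assumptions other than Assumption \ref{a2}(2) are immediate.

Let $T=2^n$. With probability $e^{-(6h_{\max}+1)n}=:T^{-\tau_0}$, a given cycle has no Poisson point in $[-6,0]$ and no point with mark at most $2^{-n}$ in $[0,T]$. It then has no event in $[-6,T]$, so $X_j\equiv0$ on $[0,T]$ at its nodes, and the penalty forces $\hat\beta_{j,j+1}=0$. The cycles are independent, which gives the stated probability with $c=R/A$. It remains to verify Assumption \ref{a2}(2).

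\emph{Step 2: local approximation.} Let $N_k^{(0)}=\Pi_k$, and let $N_k^{(r)}$ be the thinning of $\Pi_k$ with intensity computed from $N_{k+1}^{(r-1)}$. Then $N_k^{(r)}$ depends only on $\Pi_k,\ldots,\Pi_{k+r}$. Put $m=\lfloor(n-1)/2\rfloor$ and $\varepsilon=1/256$. We claim that, for $A$ large and then $n$ large,
\begin{equation}
\label{eq:local}
\Pb\big(N_k^{(r)}\ne N_k\text{ on }[i,i+1)\big)\le3\varepsilon2^{-r},\qquad 0\le r\le m,\quad i\in\mathbb{Z}.
\end{equation}

Call the cell $(k,i)$ \emph{good} if $\Pi_k$ has at least one point in $[i,i+1)$ and none there with mark above $A$. Cells are independently bad with probability $q\le e^{-A}+1/A$. A \emph{path} is a sequence of good cells with steps from $(k,i)$ to $(k+1,i-3)$ or $(k+1,i-4)$. An event in either of these two cells makes $\lambda_k\ge A$ on $[i,i+1)$. Hence, if a later cell of a path contains an event, the first cell keeps all its points.

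Let $D(Q)\le\infty$ be the largest number of cells in a path starting at $Q=(k,i)$. For $d\le m$, the event $\{D(Q)=d\}$ depends only on the nodes $k,\ldots,k+d$, and for large $A$,
\begin{equation}
\label{eq:contour}
\Pb(D(Q)=d)\le\varepsilon^{d+1}.
\end{equation}
For $d=0$ the probability is $q$. For $d\ge1$ we use the usual contour argument \citep{durrett}. Identify the two steps with the positive unit vectors of $\mathbb{Z}^2$. The outer boundary of the set of cells reached by paths from $Q$ is a dual circuit through a fixed edge, of some length $\nu\ge2d+2$. There are at most $3^\nu$ such circuits. Half of the edges of the circuit are crossed outwards by a step, and these steps lead to at least $\nu/4$ distinct bad cells. So the probability is at most $\sum_{\nu\ge2d+2}3^\nu q^{\nu/4}$, which gives \eqref{eq:contour}.

Call $Q$ \emph{deep} if $D(Q)>m$. A deep cell keeps all its points in $N^{(r)}$ for every $r\le m$. We show that it nearly always does so in $N$. If $m<D(Q)\le4^n$, a longest path from $Q$ contains a cell with $D=m$, which lies among $n4^{n+1}$ possible cells. By \eqref{eq:contour}, this has probability at most $4n4^{-n}$. If $D(Q)>4^n$, condition on which cells are good and fix a path with $4^n$ later cells. Each of them independently contains a point with mark at most $2^{-n}$ with probability at least $2^{-n}/A$, and such a point is always kept. Thus
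\[
\Pb(Q\text{ is deep and loses a point in }N)\le4n4^{-n}+\exp(-2^n/A).
\]

For $r\ge1$, a discrepancy between $N_k^{(r)}$ and $N_k$ in $Q_0=(k,i)$ requires one between $N_{k+1}^{(r-1)}$ and $N_{k+1}$ in $[i-6,i)$. Iterating gives one of at most $6^r$ chains of cells $Q_0,\ldots,Q_r$ on successive nodes, each containing a discrepancy. All these chains lie within $3n^2$ cells. By the last display, outside an event of probability at most $\varepsilon2^{-n}$, no cell of the chain is deep.

For a fixed chain with no deep cell, read $d_1=D(Q_0)$, then $d_2=D(Q_{d_1+1})$, and so on, until $\nu=(d_1+1)+(d_2+1)+\cdots$ exceeds $r$. For given values of $d_1,d_2,\ldots$, these events involve disjoint sets of nodes, because $r+m<n$. An integer $\nu$ has $2^{\nu-1}$ compositions, so by \eqref{eq:contour} the chain has no deep cell with probability at most $\sum_{\nu>r}2^{\nu-1}\varepsilon^\nu\le(2\varepsilon)^{r+1}$. Since $6^r(2\varepsilon)^{r+1}\le2\varepsilon2^{-r}$, this proves \eqref{eq:local}.

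\emph{Step 3: a fourth moment bound.} Fix $t$. Let $\zeta_k=\int\kappa_0(t-t')\,dN_k(t')$, and define $\zeta_k^{(r)}$ from $N_k^{(r)}$ in the same way. These variables are centered, by stationarity, and bounded in absolute value by $C\,\Pi_k([t-1,t])$. By \eqref{eq:local} and the Cauchy--Schwarz inequality, $\|\zeta_k-\zeta_k^{(r)}\|_{L^4}\le C2^{-r/8}$.

Suppose that each of the centered variables $U_k$ depends only on $\Pi_k,\ldots,\Pi_{k+r}$. Greedy coloring splits them into at most $2r+1$ classes of independent variables. Expanding the fourth power within each class gives
\[
\Big\|\sum_kw_kU_k\Big\|_{L^4}\le3^{1/4}(2r+1)\|w\|_2\max_k\|U_k\|_{L^4}.
\]
Apply this to $\zeta_k^{(0)}$, to $\zeta_k^{(r)}-\zeta_k^{(r-1)}$ for $1\le r\le m$, and, with $r=n-1$, to $\zeta_k-\zeta_k^{(m)}$. Summing gives $\|\sum_kw_k\zeta_k\|_{L^4}\le C\|w\|_2$. After reordering its coordinates, a unit vector $v=(v_0,v_1,w)$ gives
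\[
Z:=\langle v,z_j(t)\rangle=v_0+v_1X_j(t)+\sum_{k\ne j+1}w_k\zeta_k ,
\]
and so $\E Z^4\le C$.

\emph{Step 4: non-degeneracy.} Let $J=\I(|\eta_j(t)|\le R)=\I(|y_n+X_j(t)-4A|\le A)$. By \eqref{eq:local} with $r=0$, each $X_k(t')$ equals the corresponding integral against $\Pi_{k+1}$, except with probability at most $18\varepsilon<0.08$. As $A\to\infty$, that integral is asymptotically normal, with mean $4A+4/A$ and variance of order $A$. So for large $A$, for both signs and all $k$ and $t'$,
\[
\Pb\big(J=1,\ \lambda_k(t')\ge A\big)\ge\tfrac12,\qquad
\Pb\big(J=1,\ \pm(X_j(t)-4A)\ge1\big)\ge\tfrac14 .
\]
Since $\kappa_1$ vanishes on $[0,1]$, the history $\mathcal{H}_{t-1}$ determines $J$, $X_j(t)$ and all intensities on $(t-1,t]$. Given this history, the $N_k$ are independent Poisson processes on that interval. The first inequality therefore gives
\[
\E[JZ^2]\ge\E[J\,\mathrm{Var}(Z\mid\mathcal{H}_{t-1})]
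=\sum_{k\ne j+1}w_k^2\int\kappa_0^2(t-t')\,\E[J\lambda_k(t')]\,dt'\ge\frac A2\|w\|_2^2 .
\]
The second inequality puts $X_j(t)$, with $J=1$, in each of two separated bounded intervals with probability at least $1/4$. Hence $\|J(v_0+v_1X_j(t))\|_{L^2}\ge c\|(v_0,v_1)\|_2$, and Step 3 gives
\[
\|JZ\|_{L^2}\ge c\|(v_0,v_1)\|_2-C\|w\|_2 .
\]
Using this bound when $\|w\|_2$ is small and the preceding one otherwise, we obtain $\E[JZ^2]\ge c$ for all unit vectors $v$.

None of these constants depends on $R$. Since $\E[Z^2\I(|Z|>R)]\le C/R^2$, condition \eqref{eq:nondeg} holds for large $R$. Finally, $c\|v\|_2^2\le\E\langle v,z_j(t)\rangle^2\le C\|v\|_2^2$ for all $v$. Taking $v_0=0$ gives the upper eigenvalue bound, and choosing $v_0$ to center the sum gives the lower one. \hfill$\Box$

\end{document}
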